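# Dimension-Free Consensus from an Ensemble of Weak Predictions in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the linear optimization problems on which weak predictions can be combined into a near-optimal decision using an ensemble whose size does not depend on the dimension. The predictions have independent, symmetric errors with unknown distributions. We show that there is a single obstruction: the norm that the feasible set induces on the predictions must not contain large cubes. Without this obstruction, a nonlinear rule converges at a polynomial, dimension-free rate, even with heavy tails and corrupted reports. This includes problems on which averaging makes no progress. In the language of normed spaces, a center of symmetry can be estimated at a dimension-free rate exactly under finite cotype. For unconditional norms, we find the minimax error up to absolute constants. Finally, when experts reveal only their own optimal decisions, we prove that a consistent consensus exists exactly on belt polytopes.

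## 1. Introduction

Proposed solutions to a single optimization problem are often available from several sources, such as human experts or prediction models. Babier et al. (2021) combine such proposals by inverse optimization. They fit one cost vector to the whole ensemble and then re-solve the problem. Their premise, borrowed from ensemble learning and supported by experiments, is that the errors of the members cancel in the consensus.

In this paper, we ask on which feasible sets this premise can hold for an ensemble of bounded size. We model the absence of systematic bias by assuming that errors are independent and that each error is as likely as its negative. Errors may be much larger than the desired accuracy, and the coordinates of an error may be arbitrarily dependent.

For the centroid of the ensemble, the answer is classical. It converges at a dimension-free rate exactly when the relevant norm contains no large copies of $\ell_1^d$ (Beck 1962, Pisier 1973). This condition already fails for cost vectors on a box. We show that the limit for arbitrary rules is different: only large copies of $\ell_\infty^d$ prevent a consensus.

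### 1.1. Motivating application

In the radiation therapy study of Babier et al. (2021), the planning problem has on the order of $10^5$ variables and the ensemble has at most eight members. A guarantee that needs as many predictions as variables says nothing in this regime. Moreover, predictions may be infeasible, and a plan is judged on many criteria simultaneously. We therefore study dimension-free guarantees, allow infeasible predictions, and use a decision space loss that controls all linear criteria at once. Our results are theoretical, and we make no claim that clinical prediction errors are symmetric.

### 1.2. Contributions

We attach to each norm an integer $\kappa$, its *cube number*. For an ensemble of size $Q$ with errors of size $\sigma$, we prove the following.

1. For every polyhedral norm, there is a rule with error $O(\sigma Q^{-1/(5\kappa)})$ at any fixed confidence level. It needs no moment assumptions and tolerates adversarial reports (Theorem 1).
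2. Every rule has worst-case error $\Omega(\sigma\min\{1,\sqrt{\ln\kappa/Q}\})$ (Theorem 2). Together, these bounds characterize dimension-free consensus (Corollary 1).
3. For every unconditional norm, a coordinatewise trimmed mean attains the lower bound (Theorem 3).
4. If experts report only decisions that are optimal for their own cost estimates, a consistent rule exists if and only if the feasible set has the normal fan of a zonotope (Theorem 4).

To our knowledge, these results are new. Proofs are collected in the Electronic Companion.

## 2. Background on ensembles for linear optimization

Let $\mathcal P\subset\mathbb R^n$ be a full-dimensional polytope. The forward problem and its absolute duality gap are
$$\mathbf{FO}(c):\ \min_{x\in\mathcal P}c^\top x,\qquad \operatorname{gap}_c(x)=c^\top x-\min_{x'\in\mathcal P}c^\top x'.$$
The feasible set induces two mutually dual polyhedral norms. The *objective space norm* is
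$$\|c\|_{\rm O}=\max_{x,x'\in\mathcal P}c^\top(x-x'),$$
and the *decision space norm* $\|\cdot\|_{\rm D}$ has unit ball $\mathcal P-\mathcal P$. If $x^*$ solves $\mathbf{FO}(c)$ and $\hat x$ solves $\mathbf{FO}(\hat c)$, then
$$\operatorname{gap}_c(\hat x)\le(c-\hat c)^\top(\hat x-x^*)\le\|\hat c-c\|_{\rm O}.\tag{1}$$
Similarly, $\operatorname{gap}_c(x)\le\|c\|_{\rm O}\|x-x^*\|_{\rm D}$ for every $x\in\mathcal P$.

An *ensemble* consists of reports
$$z_q=m+\xi_q,\qquad q=1,\dots,Q,$$
where $m$ is an unknown target. The errors $\xi_q$ are independent and *symmetric*, meaning that $\xi_q$ and $-\xi_q$ have the same distribution. These distributions are unknown and may differ. A *rule* is a measurable function of the reports. We consider two variants.

- **Objective space.** The target is the cost vector $c$. The rule returns $x\in\mathcal P$ and incurs the loss $\operatorname{gap}_c(x)$. Errors are measured in $\|\cdot\|_{\rm O}$.
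- **Decision space.** The target is a decision $x^*$ that is optimal for some nonzero cost vector. The rule returns $x\in\mathcal P$ and incurs the loss $\|x-x^*\|_{\rm D}$. Errors are measured in $\|\cdot\|_{\rm D}$.

The natural baseline is the centroid. For feasible data, both duality gap models of Babier et al. (2021) depend on the ensemble only through it. The next example shows that a centroid may not improve as the ensemble grows.

**Example 1.** Let $\mathcal P=[0,1]^n$, so that $\|\cdot\|_{\rm O}=\|\cdot\|_1$. Split the coordinates into $Q$ equal blocks $B_q$. Let $c=\frac{\sigma}{2n}\mathbf 1$ and $\xi_q=\pm\frac{\sigma Q}{n}\mathbf 1_{B_q}$. Each error has norm $\sigma$. The centroid is negative on each block with probability $1/2$, so re-solving with it gives expected gap $\sigma/4$ for every $Q$ dividing $n$. In contrast, the coordinatewise median equals $c$ once $Q\ge3$.

Symmetry cannot be weakened to zero mean. Let $c=s/n$ for a uniformly random sign vector $s$, and let each expert report $s_Je_J$ for an independent uniform coordinate $J$. These errors have zero mean and norm at most $2$. At least $n-Q$ signs are never seen, so every rule has expected gap at least $(1-Q/n)/2$.

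## 3. Dimension-free consensus

The median in Example 1 relies on a distinguished coordinate system, which a general polytope does not provide. We work instead with the following invariant.

**Definition 1.** The *cube number* $\kappa$ of a norm is the largest $k$ for which there are vectors $y_1,\dots,y_k$ satisfying
$$\|y_i\|\ge1\ \text{ for all } i,\qquad \Big\|\sum_{i=1}^k t_iy_i\Big\|\le4\ \text{ for all }t\in\{-1,1\}^k.$$

Four copies of a unit vector show that $\kappa\ge4$. John's theorem and averaging over signs give $\kappa\le16n$. For $\ell_\infty^n$ we have $\kappa\ge n$, whereas Khintchine's inequality gives $\kappa\le32$ for every subspace of $\ell_1$.

More generally, a norm has *cotype* $r<\infty$ with constant $C$ if
$$\Big(\sum_i\|y_i\|^r\Big)^{1/r}\le C\,\mathbb E\Big\|\sum_it_iy_i\Big\|$$
for all finite sequences $(y_i)$ and uniform random signs $t_i$. This implies $\kappa\le(4C)^r$. Conversely, a Banach space without finite cotype contains almost isometric copies of every $\ell_\infty^d$ (Maurey and Pisier 1976). Thus, a finite cube number is equivalent to finite cotype. Our proofs do not use this equivalence.

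**Theorem 1.** *Consider a polyhedral norm with cube number $\kappa$. Let $\sigma>0$, $\eta\ge0$ and $\delta\in(0,1/2]$, and suppose that*
$$\lambda:=\eta+\frac{\ln(1/\delta)}{Q}\le\frac1{64}.$$
*There is a rule $\hat m$ with the following property. For every target and all independent symmetric errors with $\Pr(\|\xi_q\|>\sigma)\le1/4$,*
$$\Pr\big(\|\hat m-m\|\le45\,\sigma\,\lambda^{1/(5\kappa)}\big)\ge1-\delta.$$
*This remains true if an adversary inspects the reports and replaces up to $\eta Q$ of them.*

Neither the dimension nor the number of constraints appears in this bound. Some dependence on $\kappa$ is unavoidable.

**Theorem 2.** *There is an absolute constant $C_1>0$ with the following property. Let $\kappa$ be the cube number of $\|\cdot\|_{\rm O}$. For every objective space rule, there are a cost vector and i.i.d. symmetric errors of norm at most $\sigma$ for which the expected gap is at least*
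$$C_1\,\sigma\min\Big\{1,\sqrt{\ln\kappa/Q}\Big\}.$$
*The same lower bound holds for $\mathbb E\|\hat m-m\|$ in every polyhedral norm with cube number $\kappa$.*

### 3.1. General solution method

The main step in Theorem 1 is a rule that halves the error using a number of reports that depends only on $\kappa$. Set
$$k=\kappa+1,\qquad \beta=2^{-k-3},\qquad N=64k^32^k.$$
For $\xi\in(\mathbb R^n)^N$, $s\in\{-1,1\}^N$ and $y\in\mathbb R^n$, write $s\xi=(s_q\xi_q)_q$ and $\xi-y=(\xi_q-y)_q$. Define nested sets of error patterns as follows.

- $\mathcal R_0$ consists of those $\xi$ for which $\|\xi_q\|>1$ for at most $\beta N$ indices.
- $\mathcal R_{i+1}$ consists of those $\xi\in\mathcal R_i$ such that, for more than a $\beta/4$ fraction of the sign vectors $s$, there is a $y$ with $\|y\|>1/2$ and $s\xi-y\in\mathcal R_i$.

The *rank* of $\xi$ is the largest $i$ with $\xi\in\mathcal R_i$, or $-1$ if $\xi\notin\mathcal R_0$. A pattern has high rank if the data it generates can often be explained by a distant target whose own pattern has high rank.

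**Lemma 1.** *The set $\mathcal R_k$ is empty.*

The idea is that each alternative explanation shifts all the errors by a common vector $y_i$, while the signs are redrawn between shifts. After $k$ shifts, different experts have accumulated every signed sum of $y_1,\dots,y_k$. Their errors are still bounded, so these vectors form a cube.

Given reports $z$, let $\mathcal C(z)$ be the set of points $a\in\mathbb R^n$ that maximize the rank of $z-a$. Fix a selection $\phi(z)\in\mathcal C(z)$ and define
$$T(z)=z_1+\tfrac12\big[\phi(z-z_1)-\phi(z_1-z)\big].\tag{2}$$
For a polyhedral norm, the sets $\mathcal R_i$ are semialgebraic. We may therefore take $\phi$ to be semialgebraic, and hence measurable. This is the only use of polyhedrality in Theorem 1.

**Lemma 2.** *Suppose that $N$ reports have independent symmetric errors, each exceeding $\rho>0$ in norm with probability at most $\beta/2$. Then $\rho T(z/\rho)$ has a symmetric error that exceeds $\rho/2$ in norm with probability at most $\beta/2$.*

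The output satisfies the same assumptions as the inputs at half the scale. Applying the rule recursively gives the polynomial rate in Theorem 1.

### 3.2. Objective space and decision space

Call a family of polytopes *boostable* if, for all $\sigma,\varepsilon>0$, there is a single $Q$ such that every polytope in the family has a rule with expected loss at most $\varepsilon$. The guarantee must hold for all targets and all independent symmetric errors of norm at most $\sigma$.

**Corollary 1.**

1. *A family of polytopes is boostable in objective space if and only if the cube numbers of its norms $\|\cdot\|_{\rm O}$ are bounded.*
2. *A family is boostable in decision space if the cube numbers of its norms $\|\cdot\|_{\rm D}$ are bounded. For centrally symmetric polytopes, this condition is also necessary.*

Geometrically, the obstruction in decision space is a high-dimensional section of $\mathcal P-\mathcal P$ that resembles a cube. By polarity, the obstruction in objective space is a high-dimensional projection that resembles a cross-polytope. For example, all zonotopes are boostable in objective space, and simplices and cross-polytopes are boostable in decision space. In each of these cases, the norm embeds in $\ell_1$.

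### 3.3. Unconditional norms

A norm is *unconditional* if it depends only on the absolute values of the coordinates. In this case, a simple rule is optimal. In each coordinate, the *interquartile mean* discards the $\lfloor Q/4\rfloor$ largest and $\lfloor Q/4\rfloor$ smallest reports and averages the rest.

**Theorem 3.** *There is an absolute constant $C_2$ such that, for every unconditional norm and all independent symmetric errors with $\mathbb E\|\xi_q\|\le\sigma$, the interquartile mean satisfies*
$$\mathbb E\|\hat m-m\|\le C_2\,\sigma\min\Big\{1,\sqrt{\ln\kappa/Q}\Big\}.$$

By Theorem 2, this rule is minimax optimal up to an absolute constant for all unconditional polyhedral norms simultaneously. It uses neither the norm nor $\sigma$.

For a packing polytope $\{x\ge0:Ax\le b\}$ with $A\ge0$, both induced norms are within a factor of two of unconditional norms. Hence $O((\sigma/\varepsilon)^2\ln(2n))$ reports suffice for loss $\varepsilon$ in either space. By Example 1, the centroid can need more than $n$.

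### 3.4. Summary and comparison with literature

Table 1 compares the centroid with the best rule.

**Table 1.** Worst-case estimation error for symmetric errors of norm at most one.

| | Centroid | Best rule |
|---|---|---|
| Obstruction to a dimension-free rate | copies of $\ell_1^d$ | copies of $\ell_\infty^d$ |
| Bounded $\kappa$, with $Q\le n$ | can equal $1$ | polynomially small in $Q$ |
| Unconditional norm, with $Q\le n$ | can equal $1$ | $\Theta(\min\{1,\sqrt{\ln\kappa/Q}\})$ |

In inverse optimization, Aswani et al. (2018) prove consistency under an identifiability condition. Ahmadi et al. (2026) give finite-sample guarantees under squared loss for repeated observations of one decision. Our concern is instead which feasible sets allow guarantees that are uniform in the dimension.

The closest statistical work is that of Lugosi and Mendelson (2019), who estimate a mean in an arbitrary norm without assuming symmetry. Their bound contains the expected norm of a randomly signed average of the errors, which equals $\sigma$ in Example 1. Theorem 1 has no such term. Metric and geometric medians (Nemirovski and Yudin 1983, Minsker 2015, Hsu and Sabato 2016) raise the confidence of an estimate in general spaces, but their guarantees do not reduce the scale of the error. We use a metric median only to raise confidence.

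Several ingredients have precedents. Choosing an explanation of maximal rank is in the spirit of the standard optimal algorithm of Littlestone (1988), and the recursion resembles the remedian of Rousseeuw and Bassett (1990). Theorem 2 uses standard two-point and second-moment testing arguments. Lemma EC.1 is a quantitative form of the classical passage from lower estimates to concavity in Banach lattices (Lindenstrauss and Tzafriri 1979, Section 1.f). The new step is Lemma 1, which turns statistical ambiguity into a cube.

## 4. Ensembles that report only optimal decisions

We now suppose that each expert holds a cost estimate $c+\xi_q$ but reveals only an optimal solution of $\mathbf{FO}(c+\xi_q)$. The errors are i.i.d. with an unknown density that is even and positive. A sequence of rules with values in $\mathcal P$ is *consistent* if its gap tends to zero in probability as $Q\to\infty$, for every $c$ and every such density.

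For a vertex $v$, let $\mathcal N_v$ be the open cone of cost vectors for which $v$ is uniquely optimal. We call $\mathcal P$ a *belt polytope* if, for every edge direction $u$, the hyperplane $u^\perp$ meets no $\mathcal N_v$. Equivalently, $\mathcal P$ has the normal fan of a zonotope. Boxes and permutohedra are belt polytopes, while triangles are not.

**Theorem 4.** *A consistent sequence of rules exists if and only if $\mathcal P$ is a belt polytope. On any other polytope, two cost vectors with different unique optimal solutions can generate exactly the same distribution of reports.*

The positive direction uses a maximum score rule, as in Manski (1975). The negative direction applies to every inverse optimization model, whatever its loss function or normalization.

## 5. Conclusion

Under symmetric errors, large cubes are the only obstruction to estimating a target from a bounded number of weak predictions. This characterizes the boostable families of polytopes in objective space, and the boostable centrally symmetric families in decision space.

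Our general rule is explicit, but we do not know how to evaluate it efficiently. Its dependence on $\kappa$ is also far from the lower bound, and we close this gap only for unconditional norms. It remains open whether a number of reports polylogarithmic in $n$ suffices on every polytope.

# Electronic Companion

## EC.1. Proofs of statements

**Proof of Lemma 1.** Suppose that $\xi^0\in\mathcal R_k$. For $i=1,\dots,k$, we will choose a sign vector $s^i$ and a vector $y_i$ such that
$$\|y_i\|>1/2,\qquad \xi^i:=s^i\xi^{i-1}-y_i\in\mathcal R_{k-i}.$$
Let $t^i=s^1\cdots s^i$, with products taken coordinatewise. After step $i$, partition the indices $q$ into $2^i$ cells according to $(t^1_q,\dots,t^i_q)$. We maintain the property that every cell has size at least
$$N2^{-i}\big(1-\tfrac1{2k}\big)^i\ge N2^{-i-1}.\tag{EC.1}$$

Before step $i$, every cell has some size $L\ge N2^{-k}=64k^3$. If $s^i$ is uniformly random, then so is $t^i$. By Hoeffding's inequality, the number of positive entries of $t^i$ in a given cell differs from $L/2$ by more than $L/(4k)$ with probability at most
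$$2e^{-L/(8k^2)}\le2e^{-8k}.$$
There are at most $2^{k-1}$ cells. Hence (EC.1) fails at step $i$ for at most a fraction $2^ke^{-8k}\le\beta/4$ of the choices of $s^i$.

Since $\xi^{i-1}\in\mathcal R_{k-i+1}$, a suitable $y_i$ exists for more than a fraction $\beta/4$ of the choices. Some choice therefore meets both requirements, which completes the construction.

Multiplying the recursion by $t^i$ gives $t^i_q\xi^i_q=t^{i-1}_q\xi^{i-1}_q-t^i_qy_i$, where $t^0=\mathbf 1$. Summing over $i$,
$$\sum_{i=1}^kt^i_qy_i=\xi^0_q-t^k_q\xi^k_q.\tag{EC.2}$$
Each final cell has at least $N2^{-k-1}=4\beta N$ indices. Both $\xi^0$ and $\xi^k$ lie in $\mathcal R_0$, so each cell contains an index $q$ with $\|\xi^0_q\|\le1$ and $\|\xi^k_q\|\le1$. By (EC.2), all $2^k$ signed sums of $y_1,\dots,y_k$ have norm at most $2$. The vectors $2y_1,\dots,2y_k$ then show that $\kappa\ge k$, a contradiction. $\square$

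**Proof of Lemma 2.** By scaling, assume $\rho=1$. Each $\mathcal R_i$ is invariant under $\xi\mapsto s\xi$. This is clear for $\mathcal R_0$, and in the definition of $\mathcal R_{i+1}$ such a change only permutes the sign vectors.

It follows that $\mathcal C(z+a)=\mathcal C(z)+a$ and $\mathcal C(-z)=-\mathcal C(z)$. Thus (2) is the midpoint of two elements of $\mathcal C(z)$. Formula (2) also gives $T(z+a)=T(z)+a$ and $T(-z)=-T(z)$. The output error is therefore $T(\xi)$, and it is symmetric.

Fix $\xi\in\mathcal R_0$ and let $i$ be its rank, which is finite by Lemma 1. Because $\xi\notin\mathcal R_{i+1}$, all but a $\beta/4$ fraction of the sign vectors $s$ have the property
$$s\xi-y\in\mathcal R_i\quad\Longrightarrow\quad\|y\|\le1/2.$$
Since $s\xi\in\mathcal R_i$, every $y\in\mathcal C(s\xi)$ satisfies $s\xi-y\in\mathcal R_i$. Hence $\|T(s\xi)\|\le1/2$ for all such $s$.

Now let $\xi$ be random. Multiplying it by independent uniform signs does not change its distribution. By Chernoff's bound,
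$$\Pr(\xi\notin\mathcal R_0)\le e^{-\beta N/6}=e^{-4k^3/3}\le\beta/4.$$
The total failure probability is at most $\beta/2$. $\square$

**Proof of Theorem 1.** We first recall the metric median. For each point in a finite list, find the smallest radius at which the closed ball around it contains more than half of the list. Return the average of the points that minimize this radius. This rule commutes with translations and negation.

Suppose that more than half of the list lies within $\rho$ of $m$. Then the minimal radius is at most $2\rho$, and each minimizing ball contains a point within $\rho$ of $m$. The metric median is therefore within $3\rho$ of $m$.

Let $L=\lceil8\ln(2/\beta)\rceil\le N$. By Hoeffding's inequality, the metric median of $L$ uncorrupted reports has a symmetric error that exceeds $3\sigma$ with probability at most $e^{-L/8}\le\beta/2$. Apply Lemma 2 repeatedly to disjoint groups of such outputs. After $r$ rounds, a block of $B=LN^r$ reports yields an estimate within $3\sigma2^{-r}$ of $m$ with probability at least $3/4$.

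Choose the largest $r\ge0$ with $LN^r\le1/(64\lambda)$. If there is none, set $r=0$ and use single reports as blocks, so that $B=1$. In both cases, the block guarantee holds and
$$B\le\frac1{64\lambda}<N^{r+2}.$$
Since $\lambda\ge(\ln2)/Q$, we have $B\le Q$. Form
$$G=\lfloor Q/B\rfloor\ge Q/(2B)\ge32\lambda Q$$
disjoint blocks, and return the metric median of their estimates.

Before corruption, fewer than $3G/8$ blocks fail, except with probability $e^{-G/32}\le\delta$. The adversary affects at most $\eta Q\le G/32$ blocks. A strict majority remains accurate, so the final error is at most $9\sigma2^{-r}$.

Finally, $k\ge5$ implies $\log_2N\le4k\le5\kappa$. Using $64\lambda\le1$ and $\kappa\ge4$,
$$9\sigma2^{-r}\le36\sigma(64\lambda)^{1/(5\kappa)}\le45\sigma\lambda^{1/(5\kappa)}.\qquad\square$$

**Proof of Theorem 2.** Let $p(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$ and zero elsewhere. For $\tau\in(0,1]$, define the densities
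$$p_\pm(\theta)=p(\theta\mp\tau),\qquad p_0=(p_++p_-)/2.$$
They are supported in $[-2,2]$ and are symmetric about $\pm\tau$ and $0$, respectively. Moreover,
$$\int\frac{p_+^2}{p_0}-1=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le4\tau^2\int\big((\sqrt p)'\big)^2=\pi^2\tau^2.\tag{EC.3}$$

*Case 1: $\kappa\ge2^{16}$.* Take $y_1,\dots,y_\kappa$ from Definition 1. By convexity, $\|\sum_ia_iy_i\|_{\rm O}\le4\max_i|a_i|$, so we may shrink the vectors to have norm exactly one. Fix $x_0\in\mathcal P$. Since $\operatorname{gap}_{y_i}(x_0)+\operatorname{gap}_{-y_i}(x_0)=1$, we may choose their signs so that $\operatorname{gap}_{y_i}(x_0)\ge1/2$. Set
$$\tau^2=\min\Big\{1,\frac{\ln\kappa}{2\pi^2Q}\Big\}.$$

Let the reports be $z_q=(\sigma/8)\sum_j\theta_{qj}y_j$ with independent coefficients. Under hypothesis $i\ge1$, the coefficients $\theta_{qi}$ have density $p_+$ and all others have density $p_0$. The target is $c_i=(\sigma\tau/8)y_i$, and the errors are i.i.d., symmetric and of norm at most $\sigma$. Under hypothesis $0$, all coefficients have density $p_0$.

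By (EC.3), the likelihood ratio $\Lambda_i$ of the coefficients under hypotheses $i$ and $0$ satisfies
$$\mathbb E_0\Lambda_i^2\le(1+\pi^2\tau^2)^Q\le\sqrt\kappa.$$
Let $x\in\mathcal P$ be the output of the rule, and put $w_i=|y_i^\top(x-x_0)|$. Definition 1 gives $\sum_iw_i\le4$. By the Cauchy–Schwarz inequality,
$$\frac1\kappa\sum_i\mathbb E_iw_i=\frac1\kappa\mathbb E_0\sum_i\Lambda_iw_i\le\frac4\kappa\Big(\sum_i\mathbb E_0\Lambda_i^2\Big)^{1/2}\le4\kappa^{-1/4}\le\frac14.$$
Since $\operatorname{gap}_{c_i}(x)\ge(\sigma\tau/8)(1/2-w_i)$, the expected gap is at least $\sigma\tau/32$ under some hypothesis $i\ge1$.

*Case 2: $\kappa<2^{16}$.* Take $\|y\|_{\rm O}=1$ and $\tau=1/(2\pi\sqrt Q)$. Let $z_q=(\sigma/8)\theta_qy$, where the $\theta_q$ are i.i.d. with density either $p_+$ or $p_-$. The two targets are $\pm(\sigma\tau/8)y$.

By (EC.3) and subadditivity of the squared Hellinger distance, the two laws of the data have total variation distance at most $\pi\tau\sqrt Q=1/2$. The two gaps of any decision sum to $\sigma\tau/8$. One of the expected gaps is therefore at least $\sigma\tau/32$. This suffices because $\ln\kappa$ is bounded in this case.

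Finally, every polyhedral norm is the objective space norm of one half of the polar of its unit ball. By (1), an estimator yields a rule whose gap is at most the estimation error. This proves the last assertion. $\square$

**Proof of Corollary 1.** Suppose that the cube numbers are bounded. Apply Theorem 1 with $\eta=0$ and $\delta=1/Q$, and replace $\hat m$ by $z_1$ whenever $\|\hat m-z_1\|>46\sigma$. No replacement occurs on the event in Theorem 1, and the error is always at most $47\sigma$. The expected error thus tends to zero uniformly over the family.

In objective space, re-solve and apply (1). In decision space, project onto $\mathcal P$ in $\|\cdot\|_{\rm D}$, which at most doubles the error.

Necessity in objective space follows from Theorem 2. For decision space, fix $Q$ and choose a centrally symmetric member with $\kappa\ge\max\{2^{16},e^{2\pi^2Q}\}$. Translate it so that $\mathcal P=-\mathcal P$. Apply Case 1 of the preceding proof to estimation in $\|\c_{\rm D}$-norm, with $\sigma=4$. Then $\tau=1$, and every rule has expected error at least $1/8$ for some target $y_i/2$. The unit ball of $\|\cdot\|_{\rm D}$ is $2\mathcal P$, so these targets lie on the boundary of $\mathcal P$ and are optimal for nonzero cost vectors. $\square$

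The proof of Theorem 3 uses the following lemma.

**Lemma EC.1.** *Consider an unconditional norm, a vector $a$, and $k=\kappa+1$. Let $r\ge0$ be an integer, and let $A$ be a random set of coordinates with $\Pr(j\in A)\le k^{-4r}$ for all $j$. Then, with no independence assumption,*
$$\mathbb E\|a\mathbf 1_A\|\le4^{1-r}\|a\|.$$

**Proof.** Assume $\|a\|=1$. The set function $\psi(B)=\|a\mathbf 1_B\|$ is monotone and subadditive. Among any $k$ disjoint subsets of $B$, one has value at most $\psi(B)/4$. Otherwise, the restrictions of $4a/\psi(B)$ to these subsets would contradict Definition 1.

Consequently, among any $k^r$ disjoint sets, one has value at most $4^{-r}$. To see this, divide the sets into $k$ equal groups, keep the group whose union has the smallest value, and repeat. Among $k^{2r}$ disjoint sets, fewer than $k^r$ can therefore have value above $4^{-r}$. Their average value is at most $4^{-r}+k^{-r}\le2\cdot4^{-r}$.

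Let $f(r)$ be the supremum of $\mathbb E\psi(A)$ over the random sets in the statement. Take $k^{2r}$ independent copies of $A$, and remove from each copy the coordinates that it shares with another. The remaining sets are disjoint. Each removed set contains a given coordinate with probability at most $k^{-6r}$, which is at most $k^{-4(r+1)}$ for $r\ge2$. Hence
$$f(r)\le2\cdot4^{-r}+f(r+1),\qquad r\ge2.$$
Since $f(r)\le nk^{-4r}\to0$, summing gives $f(r)\le4^{1-r}$ for $r\ge2$. For $r\le1$, use $f(r)\le1$. $\square$

**Proof of Theorem 3.** By symmetry, we may write the errors as $s_q\xi_q$ with independent uniform signs $s_q$, and condition on the $\xi_q$. Let $a=Q^{-1}\sum_q|\xi_q|$, with absolute values taken coordinatewise. Unconditionality gives $\|a\|\le Q^{-1}\sum_q\|\xi_q\|$.

In coordinate $j$, at most $\lfloor Q/4\rfloor$ errors exceed $4a_j$ in absolute value. Clipping all errors to $[-4a_j,4a_j]$ therefore leaves the interquartile mean unchanged. In particular, $\|\hat m-m\|\le4\|a\|$.

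After clipping, flipping one sign changes the sum of the retained order statistics by at most $8a_j$. It thus changes $\hat m_j$ by at most $16a_j/Q$. Also, $\hat m_j-m_j$ is an odd function of the signs and so has mean zero. Define
$$W_j=\frac{\sqrt Q\,|\hat m_j-m_j|}{12a_j},$$
with $W_j=0$ if $a_j=0$. McDiarmid's inequality gives $\Pr(W_j>t)\le2e^{-t^2}$.

Let $t_r=\sqrt{\ln2+4r\ln k}$ and $A_r=\{j:W_j>t_r\}$. Then $\Pr(j\in A_r)\le k^{-4r}$, and $W\le t_0\mathbf 1+\sum_{r\ge0}t_{r+1}\mathbf 1_{A_r}$ coordinatewise. By Lemma EC.1,
$$\mathbb E_s\|\hat m-m\|\le\frac{12\|a\|}{\sqrt Q}\Big(t_0+\sum_{r\ge0}4^{1-r}t_{r+1}\Big)=O\Big(\|a\|\sqrt{\ln\kappa/Q}\Big).$$
Taking expectations over the $\xi_q$ in both bounds completes the proof. $\square$

**Proof of Theorem 4.** *Sufficiency.* Let $u_1,\dots,u_J$ be the edge directions of a belt polytope. The sign of $u_j^\top d$ is a constant $b_j(v)$ for $d\in\mathcal N_v$. Almost surely, each report is a vertex $v_q$, and $b_j(v_q)=\operatorname{sign}(u_j^\top(c+\xi_q))$. Return a vertex $v$ that maximizes
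$$\sum_jb_j(v)\,\frac1Q\sum_qb_j(v_q).$$

Because the error density is even and positive, $\mu_j=\mathbb E\,b_j(v_q)$ has the same sign as $u_j^\top c$ and vanishes exactly when $u_j^\top c=0$. The limiting score $\sum_jb_j(v)\mu_j$ is therefore maximized exactly when $b_j(v)u_j^\top c\ge0$ for all $j$. These inequalities describe the closure of $\mathcal N_v$. By the law of large numbers, the returned vertex is eventually optimal, almost surely.

*Necessity.* Suppose that an edge $[v,v']$ has direction $u$ and that $u^\perp$ meets some open cone $\mathcal N_w$. Choose $c_0$ in the relative interior of the common facet of the closures of $\mathcal N_v$ and $\mathcal N_{v'}$. Then $u^\top c_0=0$, and near $2c_0$ these two cones occupy the two sides of $u^\perp$.

Call two vertices $a,b$, possibly equal, a *pair* if $\mathcal N_a\cap(2c_0-\mathcal N_b)\ne\emptyset$. In particular, $v,v'$ is a pair. Let $V$ be the vertex set. We claim that the vectors $e_a+e_b$, taken over all pairs, span $\mathbb R^V$.

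Suppose that $\varphi:V\to\mathbb R$ satisfies $\varphi(a)+\varphi(b)=0$ for every pair. Extend $\varphi$ to almost all cost vectors by giving it the value $\varphi(a)$ on $\mathcal N_a$. For each $t>0$ and almost every $d$, we have $\varphi(td)=\varphi(d)$ and $\varphi(2c_0-d)=-\varphi(d)$. Therefore,
$$\varphi(d)=-\varphi\big(t(2c_0-d)\big)=\varphi\big(2(1-t)c_0+td\big).$$
Let $t\to0$ along a sequence. We find that $\varphi$ equals $\varphi(v)$ almost everywhere on one side of $u^\perp$ and $\varphi(v')$ on the other. The cone $\mathcal N_w$ meets both sides, so $\varphi(v)=\varphi(v')$. Since $v,v'$ is a pair, $\varphi=0$. This proves the claim.

For each pair, choose a closed ball $B_{ab}$ of positive radius inside the open set $\mathcal N_a\cap(2c_0-\mathcal N_b)$. For every $d$ sufficiently close to $c_0$, we have $2d-B_{ab}\subset\mathcal N_b$ for all pairs. Let $\pi^d_{ab}$ be the equal mixture of the uniform distributions on $B_{ab}$ and $2d-B_{ab}$. It is symmetric about $d$ and generates the report distribution $(e_a+e_b)/2$.

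Choose $c\in\mathcal N_v$ and $c'\in\mathcal N_{v'}$ this close to $c_0$. Let $g$ and $g'$ be the report distributions generated by the Gaussian laws $N(c,I)$ and $N(c',I)$. By the claim,
$$g-g'=\sum_{a,b}\alpha_{ab}\,\frac{e_a+e_b}{2}$$
for some real coefficients indexed by pairs. Summing the coordinates gives $\sum\alpha_{ab}=0$. Write $\alpha=\alpha^+-\alpha^-$ in terms of positive and negative parts. The two measures
$$N(c,I)+\sum_{a,b}\alpha^-_{ab}\pi^c_{ab}\qquad\text{and}\qquad N(c',I)+\sum_{a,b}\alpha^+_{ab}\pi^{c'}_{ab}$$
then have the same total mass and induce the same measure on $V$. After normalization, they have positive densities that are symmetric about $c$ and $c'$, respectively.

The reports thus have the same law under both targets for every $Q$. Since $c$ and $c'$ have different unique optimal solutions, $\operatorname{gap}_c+\operatorname{gap}_{c'}$ has a positive minimum on $\mathcal P$. No sequence of rules can be consistent for both. $\square$
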